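# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL POINT ALGORITHM IN BOUNDED UNIFORMLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Ji proved that, in a complete $p$-uniformly convex metric space of finite diameter, the proximal point algorithm converges to the minimizer of a proper, lower semicontinuous, uniformly convex function if the averages of the step sizes tend to infinity. We derive this directly from the definition of the iterates, with no resolvent inequality and no summation, assuming only that the step sizes are unbounded. A separate short argument removes the bound on the diameter when the step sizes satisfy $\sum\lambda_n^{1/(p-1)}=\infty$.

2020 *Mathematics Subject Classification.* 47J25, 51F99, 90C25.

*Key words and phrases.* Proximal point algorithm, $p$-resolvent, uniformly convex function, minimizing sequence.

## 1. Introduction

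Along a segment in a Hilbert space, the squared distance from a point $z$ satisfies

$$\|z-(1-t)x-ty\|^2=(1-t)\|z-x\|^2+t\|z-y\|^2-t(1-t)\|x-y\|^2 .$$

A $p$-uniformly convex metric space [9, 10] is a complete geodesic space in which this identity survives as an inequality for the $p$-th power of the distance. For a proper, convex, lower semicontinuous function $f$ on such a space $M$, a point $x_0\in M$ and step sizes $\lambda_n>0$, the *proximal point algorithm* is

$$x_n=\operatorname*{argmin}_{z\in M}\Big\{f(z)+\frac1{2\lambda_n}d(z,x_{n-1})^p\Big\},\qquad n\ge1 .$$

For $p=2$, the algorithm was studied in CAT(0)-spaces by Bačák [2], and rates for uniformly convex functions were given by Leuştean and Sipoş [8]. Versions in CAT($\kappa$)-spaces appear in [5, 11]. Choi and Ji [3] treated $p$-uniformly convex spaces of finite diameter under the condition

$$\lim_{n\to\infty}\frac{n}{\lambda_1+\dots+\lambda_n}=0. \tag{1.1}$$

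They showed that $f(x_n)\to\inf f$ if $f$ has a minimizer [3, Theorem 3.5]. Their main theorem says that $\{x_n\}$ converges to the minimizer if $f$ is uniformly convex [3, Theorem 3.6].

The convergence proofs in [2, 3, 5, 8] rest on a scheme familiar from Hilbert spaces (see Güler [6]). One varies $x_n$ along a geodesic, applies the convexity inequality of the space, and passes to a limit to obtain a resolvent inequality relating $d(z,x_n)$ to $d(z,x_{n-1})$. These inequalities are then summed over $n$.

The purpose of this note is to show that the theorem of Choi and Ji needs none of these steps. If $M$ has diameter $\alpha$, the penalty in the $k$-th step is at most $\alpha^p/(2\lambda_k)$. That step alone therefore brings $f$ within $\alpha^p/(2\lambda_k)$ of its infimum, and later steps cannot increase $f$. So it suffices that $\sup_n\lambda_n=\infty$, which is weaker than (1.1). The ingredients are classical. The one-step comparison is the usual starting point for studying a resolvent at a fixed base point as $\lambda\to\infty$ (cf. Jost [7, Theorem 3.1.1]). The passage from values to points is the standard midpoint argument (see Sturm [12]), also used in [2, 3, 8]. Our observation is that, together with monotonicity, they give the whole theorem.

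Section 2 fixes the definitions. In Section 3 we first check that the algorithm is well defined, and then prove the two theorems of Choi and Ji as Theorems 3.3 and 3.4. We end with a complement for spaces of arbitrary diameter, on which those proofs do not depend.

## 2. $p$-uniformly convex metric spaces and convex functions

As in [3], a *geodesic space* is a nonempty complete metric space $(M,d)$ in which every two points have a midpoint. By repeated bisection and completeness, any $x,y\in M$ are then joined by a *geodesic*, that is, a map $\gamma:[0,1]\to M$ with $\gamma(0)=x$, $\gamma(1)=y$ and $d(\gamma(s),\gamma(t))=|s-t|\,d(x,y)$.

Let $2\le p<\infty$ and $0<C\le1$. A geodesic space is *$p$-uniformly convex with parameter $C$* if

$$d(z,\gamma(t))^p\le(1-t)d(z,x)^p+t\,d(z,y)^p-Ct(1-t)d(x,y)^p \tag{2.1}$$

for all $x,y,z\in M$, all geodesics $\gamma$ from $x$ to $y$ and all $t\in[0,1]$. For example, complete CAT(0)-spaces satisfy (2.1) with $p=2$ and $C=1$.

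A function $\varphi:M\to(-\infty,\infty]$ is *proper* if it is finite somewhere, and *convex* if it is convex along every geodesic. It is *uniformly convex with modulus $\omega$* if $\omega:[0,\infty)\to[0,\infty)$ is strictly increasing and

$$\varphi(\gamma(1/2))\le\tfrac12\big[\varphi(x)+\varphi(y)\big]-\omega(d(x,y)) \tag{2.2}$$

for every geodesic $\gamma$ from $x$ to $y$. We may and do take $\omega(0)=0$. We call $\varphi$ *midpoint convex* if (2.2) holds without its last term. Both convex and uniformly convex functions are midpoint convex.

The following standard fact is used only for the existence of the iterates and in the final corollary.

**Lemma 2.1.** *A proper, lower semicontinuous, uniformly convex function $\varphi$ on a geodesic space is bounded below.*

*Proof.* Choose $a$ with $\varphi(a)<\infty$. By lower semicontinuity, $\varphi\ge\varphi(a)-1$ on a closed ball of some radius $r>0$ about $a$. Let $z$ lie outside this ball, with $\varphi(z)<\infty$. Take a geodesic $\gamma$ from $a$ to $z$ and a power $N$ of $2$ with $r/2<d(a,z)/N\le r$. By (2.2), the numbers $u_i=\varphi(\gamma(i/N))$ are finite and

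$$u_{i+1}-u_i\ge u_i-u_{i-1}+2\omega(r),\qquad 0<i<N.$$

Since $u_1-u_0\ge-1$, we get $\varphi(z)\ge\varphi(a)-N+N(N-1)\omega(r)$. As $\omega(r)>0$, the right side has a lower bound independent of $N$. $\square$

## 3. Convergence of the proximal point algorithm

A sequence $\{y_n\}$ is *minimizing* for $\varphi$ if $\varphi(y_n)\to\inf\varphi$. We begin with the midpoint argument.

**Proposition 3.1** (cf. [12])**.** *Let $\varphi$ be a lower semicontinuous, uniformly convex function on a geodesic space, with $\inf\varphi$ finite. Then $\varphi$ has a unique minimizer, and every minimizing sequence converges to it.*

*Proof.* The left side of (2.2) is at least $\inf\varphi$, so

$$\omega(d(x,y))\le\tfrac12\big[\varphi(x)+\varphi(y)\big]-\inf\varphi,\qquad x,y\in M. \tag{3.1}$$

Hence every minimizing sequence is Cauchy. Its limit is a minimizer by lower semicontinuity, and any two minimizers coincide by (3.1). $\square$

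Next we verify, as in [3], that the iterates exist.

**Proposition 3.2.** *Let $f$ be a proper, lower semicontinuous, midpoint convex function on a $p$-uniformly convex metric space $M$ with parameter $C$. For $x\in M$ and $\lambda>0$, the function $z\mapsto f(z)+d(z,x)^p/(2\lambda)$ has a unique minimizer $J^f_\lambda(x)$.*

*Proof.* This function is proper and lower semicontinuous. By (2.1) with $t=1/2$, it is uniformly convex with modulus $s\mapsto Cs^p/(8\lambda)$. Apply Lemma 2.1 and Proposition 3.1. $\square$

The map $J^f_\lambda$ is the *$p$-resolvent*. Given $x_0\in M$ and positive numbers $\lambda_n$, the algorithm is $x_n=J^f_{\lambda_n}(x_{n-1})$. By definition, this means that

$$f(x_n)+\frac{d(x_n,x_{n-1})^p}{2\lambda_n}\le f(z)+\frac{d(z,x_{n-1})^p}{2\lambda_n},\qquad z\in M,\ n\ge1. \tag{3.2}$$

**Theorem 3.3.** *Let $M$ be a metric space of diameter at most $\alpha<\infty$, let $f:M\to(-\infty,\infty]$ be proper, and let $\{x_n\}$ satisfy (3.2). Then $\inf f$ is finite and*

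$$f(x_n)-\inf f\le\frac{\alpha^p}{2\max_{1\le k\le n}\lambda_k},\qquad n\ge1. \tag{3.3}$$

*In particular, $f(x_n)\to\inf f$ if $\sup_n\lambda_n=\infty$, and hence if (1.1) holds.*

*Proof.* Taking $z=x_{n-1}$ in (3.2) gives $f(x_n)\le f(x_{n-1})$. So for $1\le k\le n$ and $z\in M$, (3.2) at step $k$ gives

$$-\infty<f(x_n)\le f(x_k)\le f(z)+\frac{\alpha^p}{2\lambda_k}.$$

Taking the infimum over $z$ and $k$ shows that $\inf f$ is finite and proves (3.3). Finally, a bounded sequence has bounded averages, so (1.1) forces $\sup_n\lambda_n=\infty$. $\square$

**Theorem 3.4.** *Let $M$ be a $p$-uniformly convex metric space of diameter at most $\alpha<\infty$. Let $f:M\to(-\infty,\infty]$ be proper, lower semicontinuous and uniformly convex with modulus $\omega$. Suppose that the positive numbers $\lambda_n$ satisfy (1.1), or merely $\sup_n\lambda_n=\infty$. Then, for every $x_0\in M$, the sequence $x_n=J^f_{\lambda_n}(x_{n-1})$ converges to the unique minimizer $x^*$ of $f$, and*

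$$\omega(d(x_n,x^*))\le\frac{\alpha^p}{4\max_{1\le k\le n}\lambda_k},\qquad n\ge1 .$$

*Proof.* By Theorem 3.3, $\inf f$ is finite and $\{x_n\}$ is minimizing. By Proposition 3.1, it converges to the unique minimizer $x^*$. The estimate follows from (3.1), applied to $x_n$ and $x^*$, and (3.3). $\square$

*Remark* 3.5. Theorems 3.3 and 3.4 contain Theorems 3.5 and 3.6 of [3], respectively. The single display in the proof of Theorem 3.3 replaces both the resolvent inequality [3, Lemma 3.3] and its summation [3, Lemma 3.4]. Inequality (2.1) serves only to define the iterates. Since a maximum is at least an average, (3.3) also implies the bound $n\alpha^p/(2\sum_{k=1}^n\lambda_k)$ obtained in [3].

This completes the proof of the main theorem. Choi and Ji also recover Bačák's result for uniformly convex functions on complete CAT(0)-spaces [3, Corollary 3.8], where the diameter may be infinite and $\sum\lambda_n=\infty$. Theorem 3.4 does not cover that case, but there too (2.1) is needed only to define the iterates. The next proof combines a known slope estimate, namely (3.4) below (see [1, Lemma 3.1.3] and [4, (2.6)]), with the classical Abel–Dini argument for series.

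**Theorem 3.6.** *Let $f$ be a proper, midpoint convex function on a geodesic space, let $1<p<\infty$, and let $\{x_n\}$ satisfy (3.2). If $\sum_n\lambda_n^{1/(p-1)}=\infty$, then $f(x_n)\to\inf f\in[-\infty,\infty)$.*

*Proof.* By (3.2), the values $f(x_n)$, $n\ge1$, are finite and non-increasing. If the assertion fails, there are $z\in M$ and $\varepsilon>0$ with $f(x_n)\ge f(z)+\varepsilon$ for all $n$. Put

$$s_n=d(x_n,x_{n-1}),\qquad R_n=d(z,x_0)+s_1+\dots+s_n\ge d(z,x_n)>0 .$$

Let $\gamma$ be a geodesic from $x_n$ to $z$, and let $t=2^{-j}$ with $j\ge1$. Repeated halving gives $f(\gamma(t))\le f(x_n)-t\varepsilon$, while $d(\gamma(t),x_{n-1})\le s_n+tR_n$. Testing (3.2) at $\gamma(t)$ therefore gives $2\lambda_nt\varepsilon\le(s_n+tR_n)^p-s_n^p$. Dividing by $t$ and letting $j\to\infty$, we obtain

$$2\lambda_n\varepsilon\le p\,s_n^{p-1}R_n. \tag{3.4}$$

By (3.4), and by (3.2) tested at $x_{n-1}$,

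$$\frac{\varepsilon}{p}\cdot\frac{s_n}{R_n}\le\frac{s_n^p}{2\lambda_n}\le f(x_{n-1})-f(x_n),\qquad n\ge2 .$$

The right side is summable because $f(x_n)\ge f(z)$. Choose $N\ge1$ with $\sum_{k>N}s_k/R_k\le1/2$. Since $\{R_n\}$ is non-decreasing,

$$R_n-R_N=\sum_{k=N+1}^ns_k\le R_n\sum_{k=N+1}^n\frac{s_k}{R_k}\le\frac{R_n}2,\qquad n>N.$$

Thus $R_n\le2R_N$ for all $n$, and so $\sum_ns_n<\infty$. But (3.4) now gives $s_n\ge\big(\varepsilon\lambda_n/(pR_N)\big)^{1/(p-1)}$, so that $\sum_ns_n=\infty$, a contradiction. $\square$

**Corollary 3.7.** *Let $M$ be a $p$-uniformly convex metric space of arbitrary diameter, and let $f$ be proper, lower semicontinuous and uniformly convex. If $\sum_n\lambda_n^{1/(p-1)}=\infty$, then for every $x_0\in M$ the sequence $x_n=J^f_{\lambda_n}(x_{n-1})$ converges to the unique minimizer of $f$. In particular, this holds if $\sum_n\lambda_n=\infty$.*

*Proof.* By Lemma 2.1, $\inf f$ is finite, and by Theorem 3.6, $\{x_n\}$ is minimizing. Apply Proposition 3.1. The last assertion follows from $\lambda^{1/(p-1)}\ge\min\{\lambda,1\}$, which holds because $p\ge2$. $\square$
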